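# Learning DNF Formulas from Smallest Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that DNF formulas with s terms over n variables can be learned exactly from smallest counterexamples, in randomized time polynomial in n and s, with circuits as hypotheses. Under cryptographic assumptions, this is impossible with arbitrary counterexamples, even if membership queries are added. Our algorithm is derived from a result that involves no teacher: the truth table of the formula can be predicted in lexicographical order with $O(sn^2)$ mistakes, polynomial memory, and polynomial worst-case time per entry. About $sn/2$ mistakes are unavoidable. Both algorithms extend to polynomial-weight thresholds of parities. Finally, we determine some limits of the model. If local pseudorandom generators exist, depth-3 formulas and nondeterministic automata cannot be learned efficiently from smallest counterexamples. DNF formulas cannot be learned efficiently with DNF hypotheses unless the polynomial hierarchy collapses.

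## 1 Introduction

Let $f_*:\{0,1\}^n\to\{0,1\}$ be an unknown target function. In Angluin's model [2], an equivalence query (EQ) submits a hypothesis h. It is answered either by "YES" or by a point on which h is wrong. A membership query (MQ) asks for one value of $f_*$. In *learning from smallest counterexamples*, there are no MQs, but every counterexample is the first one in a fixed ordering of the domain.

Ibarra and Jiang [16] proved that deterministic finite automata (DFAs) are efficiently learnable in this model. Birkendorf, Böker and Simon [9] reduced the number of counterexamples. The journal version of their paper also shows that $\log|\mathcal F|$ smallest counterexamples suffice for any finite class $\mathcal F$, if running time is ignored. DFAs are efficiently learnable from EQs and MQs as well. These results therefore leave open whether smallest counterexamples are merely a substitute for MQs, or whether they make natural classes tractable for which MQs do not help.

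The obvious test case is the class of DNF formulas with s terms. The best time bounds we know of for learning it exactly are $2^{O(n^{1/3}\log n\log s)}$ with EQs [19], and $\mathrm{poly}(n)2^{\tilde O(\sqrt s)}$ with EQs and MQs [1]. Polynomial time with EQs and MQs would refute cryptographic assumptions [4, 12]. Jackson's algorithm [18] and its recent agnostic counterpart [13] only approximate the target under the uniform distribution.

Our results are as follows. We present an algorithm `INHERIT` that runs through $\{0,1\}^n$ in lexicographical order. In *trial* x, it predicts $f_*(x)$ and is then told the true value. With high probability, it makes $O(sn^2)$ mistakes on an s-term DNF. It works in *real time*, by which we mean that its memory and its worst-case time per trial are polynomial in n and s. In particular, DNF is efficiently learnable in the self-directed model, where Goldman and Sloan [14] treated monotone DNF. We then convert `INHERIT` into a polynomial-time algorithm that learns DNF from smallest counterexamples. Both results extend to thresholds of parities, the larger class handled by Jackson's algorithm. Finally, we give evidence that the depth of the target, the ordering, and the use of hypotheses other than DNF formulas are all essential.

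The closest earlier work is the following. Littlestone's Winnow [21], run on all terms, makes $O(sn)$ mistakes but needs exponential time per trial. Kosoy [20] gives real-time predictors for sequences described by small automata or straight-line programs, whereas a DNF may require exponentially large automata. Bshouty et al. [11] learn DNF formulas, and even circuits, from EQs with an NP oracle. Our learner also delegates searches, namely to the teacher. This resource is much weaker than an NP oracle: a search over k bits becomes available only after $2^k$ values of the target are known. Indeed, Theorem 6.1 shows that the result of [11] for circuits does not carry over. `INHERIT` itself uses no oracle.

`INHERIT` cuts the truth table into blocks of length $2^k$, for every k. Within one block, only the last k positions of a term matter. While the algorithm passes through a block, it has time to reweight these short terms according to the mistakes made in the preceding block, and it hands a small sample of them to the following block. Each term of the target can then cause trouble in only a few blocks of each length. The costs of the n lengths therefore add up instead of multiplying. The updates inside a block are Winnow's. Keeping a memory across restarts is an idea of Bousquet and Warmuth [10], and a hierarchy of blocks is also used in [20].

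We close the introduction with some conventions. We identify $x\in\{0,1\}^n$ with the integer it represents, most significant bit first, so that the lexicographical ordering is the numerical one. Words of different lengths are ordered by length. Hypotheses are Boolean circuits unless stated otherwise. Logarithms have base 2.

## 2 Blocks and Sketches

A *block* of level k, $0\le k\le n$, consists of the $2^k$ points that share a prefix of length $n-k$. The blocks form a complete binary tree. We write $I_k(x)$ for the block of level k that contains x.

The *heir* $I^+$ of a block I is the block two places to its right on the same level, if there is one. A block that is nobody's heir is *initial*. A *chain* is a maximal sequence $I,I^+,I^{++},\dots$ Levels $1,\dots,n$ decompose into at most 2n chains.

A *k-term* is a word $T\in\{0,1,*\}^k$. It *covers* x if it agrees with the last k bits of x wherever it has no star. A DNF formula is a set of n-terms, and it has value 1 on the points they cover.

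**Lemma 2.1 (Suffix Lemma)** *If an n-term T covers some point of a block I of level k, then T and its suffix of length k cover the same points of I.*

**Proof.** The first $n-k$ positions of T agree with the common prefix of I. •

The next lemma holds because a full binary tree with B inner nodes has $B+1$ leaves.

**Lemma 2.2** *Let $\mathcal B$ be a set of B blocks of positive level that is closed under passing to the parent. Then there are $B+1$ maximal blocks not in $\mathcal B$, and they partition $\{0,1\}^n$.*

We will have to work with weight functions on exponentially large sets. For $v:U\to\mathbb R_{\ge0}$ and $g:U\to[0,1]$, we write $|v|=\sum_u v(u)$ and $\langle v,g\rangle=\sum_u v(u)g(u)$.

Suppose that $|U|\le2^b$ and that all values of v are multiples of $2^{-b}$. Let $K\ge1$ be an integer, let $d\ge4$ be even, and put $R=8dK^5$. Let the numbers $H(u)$, $u\in U$, be d-wise independent and uniform on the multiples of $2^{-b}$ in $[0,1)$. Such an H is specified by a random polynomial of degree less than d over $GF(2^b)$. The *sketch* of v is

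$$\tilde v(u):=\lfloor Rv(u)+H(u)\rfloor/R .$$

It vanishes wherever v does. We call it *accurate for g* if $|\langle\tilde v,g\rangle-\langle v,g\rangle|\le K^{-2}$.

**Lemma 2.3 (Sketch Lemma)** *Let $|v|\le K$. For each fixed g, the sketch is accurate with probability at least $1-2^{3-d}$. If it is accurate for the constant 1, it has at most $R(K+1)$ nonzero values.*

**Proof.** We use the following inequality of Bellare and Rompel [7]. If Z is a sum of d-wise independent variables with values in $[0,1]$, and $A>0$, then

$$\Pr[|Z-EZ|\ge A]\le 8\left(\frac{d\,EZ+d^2}{A^2}\right)^{d/2}.$$

Put $Z=\sum_u g(u)(R\tilde v(u)-\lfloor Rv(u)\rfloor)$. The factor in parentheses is 0 or 1, and its mean is the fractional part of $Rv(u)$. Hence $EZ\le RK$ and $Z-EZ=R(\langle\tilde v,g\rangle-\langle v,g\rangle)$. For $A=R/K^2$, the fraction in the inequality is at most $\frac18+\frac1{64}<\frac14$. This gives the first assertion. The second holds because each nonzero value is at least $1/R$. •

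## 3 The DNF Prediction Algorithm

Let $f_*$ be given by a DNF formula with at most s terms, where $1\le s\le2^n$. We put $m=2^{11}sn^2$ and let $K=2^L$ be the least power of two greater than 4m. Then

$$L\le\log(8m)\le14+n+2\log n\le15n. \tag{1}$$

Furthermore, we put $w_0=4^{-n}K^{-2}$, $d=8nm$ and $b=2n+(m+2)L$.

`INHERIT` records its mistakes. A mistake at x is a *false negative* if $f_*(x)=1$, and a *false positive* otherwise. For each block I of level $k\ge1$ and each k-term T, the record determines two numbers.

1. The *credit* $\mu_I(T)$ is 0 if T covers a false positive in I. Otherwise,
$$\mu_I(T):=(2^{\min(p,2L)}-1)/K,$$
where p is the number of false negatives in I that T covers. Thus $0\le\mu_I(T)<K$. The credit is 0 when I is entered, and it is final when I is left.
2. The *weight* $w_I(T)$ is $w_0$ if I is initial. Along a chain, it is passed on by the rule
$$w_{I^+}(T):=w_I(T)(1+\mu_I(T)),$$
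with the final credit of I.

Let $v_I=w_I-w_0$. At most m mistakes will be recorded, so all values of $v_I$ are multiples of $w_0K^{-m}=2^{-b}$. Let $\tilde v_I$ be the sketch of $v_I$, formed with a function $H_I$ that is chosen independently for each block. The *score* of x is

$$S(x):=\sum_{k=1}^n\ \sum_{k\text{-terms }T\text{ covering }x} w_{I_k(x)}(T)\,\mu_{I_k(x)}(T),$$

with the credits as they stand before trial x. The *estimated score* $\tilde S(x)$ is the same sum with $\tilde v$ in place of w. Table 1 shows one trial. We first count the mistakes, and explain afterwards how the sketches are obtained in time.

> **Step 1** Compute $\tilde S(x)$.
>
> **Step 2** **if** $\tilde S(x)\ge2$ **then** predict 1 **else** predict 0.
>
> **Step 3** **if** the prediction was wrong **then** record $(x,f_*(x))$.
>
> **Step 4** **if** m mistakes are on record **then** give up, i.e., predict 0 and record nothing from now on.

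Table 1: Trial x of algorithm `INHERIT`

Consider any list of fewer than m labeled points, and let $\mu$ be the credit function on k-terms that results if these are the mistakes of a block. For any point x, the function that equals $\mu(T)/K$ if T covers x, and 0 otherwise, is called a *test*. The constant 1 is also a test. There are at most $2^{(n+2)m}$ tests per level. A block I is *bad* if $|v_I|\le K$ but $\tilde v_I$ is inaccurate for some test.

**Lemma 3.1** *With probability at least $1-2^{-n}$, no block is bad.*

**Proof.** The function $v_I$ is determined by the trials before I, and $H_I$ is not used in these trials. We may therefore condition on $v_I$ and apply the Sketch Lemma. There are fewer than $2^n$ blocks of positive level, and $2^n2^{(n+2)m}2^{3-d}\le2^{-n}$. •

We measure progress by the potential

$$\Lambda:=\sum_I\sum_T w_I(T)\mu_I(T)\ \ge0,$$

where I ranges over the blocks of positive level entered so far. Unfolding the rule for the weights gives $v_I(T)=\sum_J w_J(T)\mu_J(T)$, where J ranges over the predecessors of I in its chain. Hence, for the current trial x and every block I entered so far,

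$$\sum_{k=1}^n|v_{I_k(x)}|\le\Lambda\qquad\text{and}\qquad w_I(T)(1+\mu_I(T))\le w_0+\Lambda. \tag{2}$$

Let P and Q denote the current numbers of recorded false negatives and false positives, respectively.

**Lemma 3.2** *If no block is bad, then $\Lambda\le4P-Q$ at all times.*

**Proof.** Both sides are 0 at the start, and they change only when a mistake is recorded. Assume that the inequality holds before trial x. Then $\Lambda\le4m<K$. By (2), the sketches of all blocks $I_k(x)$ are accurate for all tests.

Let $I=I_k(x)$, and let g be the test given by x and the mistakes in I. Level k contributes $K\langle\tilde v_I,g\rangle$ to $\tilde S(x)$ and $K\langle w_I,g\rangle$ to $S(x)$. These numbers differ by at most $1/K+K3^kw_0\le2/K$. Therefore $|\tilde S(x)-S(x)|\le2n/K\le1$.

If x is a false positive, then $S(x)\ge1$. All credits occurring in $S(x)$ drop to 0, so $\Lambda$ decreases by at least 1.

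If x is a false negative, then $S(x)<3$. Each credit $\mu$ occurring in $S(x)$ grows by at most $\mu+1/K$, and no other credit changes. By (2), $\Lambda$ increases by at most

$$S(x)+\frac1K\sum_{k=1}^n|w_{I_k(x)}|\le3+\frac{n3^nw_0+4m}{K}\le4 .$$
•

The next lemma explains why the levels do not multiply each other's costs.

**Lemma 3.3** *If no block is bad, each term T of the target covers at most $8n^2+14nL$ recorded false negatives.*

**Proof.** Call a block *heavy* if it contains at least 2L recorded false negatives covered by T. Heavy blocks have positive level, and their parents are heavy.

Fix a chain of level k with h heavy blocks, and let $T'$ be the suffix of T of length k. In a heavy block I, the Suffix Lemma shows that $T'$ covers at least 2L false negatives and no point of value 0. Hence $1+\mu_I(T')=1+(K^2-1)/K\ge K$. The suffix $T'$ is the same for all blocks of the chain, and weights never decrease along it. If $h\ge1$, we apply (2) to the last heavy block and obtain from Lemma 3.2 that

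$$w_0K^h\le w_0+\Lambda\le K .$$

Thus $h\le2n/L+3$. Summing over the chains, there are $B\le4n^2/L+6n$ heavy blocks. By Lemma 2.2, the domain is a union of $B+1$ blocks that are not heavy. So T covers at most $2L(B+1)\le8n^2+14nL$ recorded false negatives. •

**Theorem 3.4** *Given n and s, `INHERIT` can be implemented in real time. For every DNF formula with at most s terms, it makes at most $s(40n^2+70nL)=O(sn^2)$ mistakes with probability at least $1-2^{-n}$.*

**Proof.** Assume that no block is bad. Lemma 3.2 gives $Q\le4P$. Every false negative is covered by a term of the target, so Lemma 3.3 yields $P+Q\le s(40n^2+70nL)$. By (1), this is at most $1090sn^2<m$. Hence the algorithm never gives up, and all its mistakes are recorded.

We turn to the implementation. The algorithm stores its record and, for each level, the list of nonzero values of the current sketch. Weights and credits are not stored. A single credit can be computed from the record in polynomial time. So can a single weight, which is $w_0$ times a product of at most m factors different from 1.

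Initial blocks have sketch 0. Let I be any other block of level k, and let J be its left neighbor. When J is entered, $w_I$ is already determined. At this moment we draw $H_I$, and we compute $\tilde v_I$ during the $2^k$ trials of J as follows.

For a point y and $a\in\{0,1\}^k$, let $y[a]$ be the k-term obtained from the last k bits of y by putting a star wherever a has a 1. If $v_I(T)>0$, then T covers a false negative y recorded before J, so $T=y[a]$ for some a. In trial $x\in J$, we let a be the last k bits of x. We evaluate $\tilde v_I(y[a])$ for all these y and keep the nonzero values, without duplicates. When J is left, the sketch is complete.

This costs at most nm evaluations per trial. We also give up if a list ever exceeds $R(K+1)$ entries. By (2), Lemma 3.2 and the Sketch Lemma, this does not happen if no block is bad. In every case, the memory and the time per trial are polynomial in n and s. •

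The mistake bound is optimal up to a factor $O(n)$ for $s\le2^{n/2}$, even among predictors with unlimited resources.

**Lemma 3.5** *Let $s=2^r\le2^n$. Every predictor for the lexicographical ordering makes at least $s(n-r)/2$ mistakes in expectation on some s-term DNF formula.*

**Proof.** For each $u\in\{0,1\}^r$, take the term $u\tau_u$, where the $\tau_u\in\{0,*\}^{n-r}$ are independent and uniform. Let $e_i$ be the i-th unit vector of length $n-r$. The value at $ue_i$ is 1 iff position i of $\tau_u$ is a star, and no smaller point depends on this position. So each of these $s(n-r)$ points is predicted wrongly with probability 1/2. •

## 4 The DNF Learning Algorithm

A learner in the query model must skip the exponentially many trials on which `INHERIT` is right. It thereby loses the time in which the sketches were prepared. The following lemma provides a replacement.

**Lemma 4.1 (Search Lemma)** *Suppose that the learner has a circuit h that agrees with $f_*$ on $\{0,\dots,2^k-1\}$. Let $\varphi$ be a circuit with k inputs. Then the solutions of $\varphi(a)=1$ can be listed with one EQ and polynomial time per solution, plus one final EQ, unless some EQ is answered by "YES".*

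**Proof.** Let $a_0$ be the last solution found, with $a_0=-1$ at the start. Submit the circuit that differs from h exactly on the solutions a with $a_0<a<2^k$. If there is such a solution, the least one is the smallest counterexample. Otherwise, there is no counterexample below $2^k$. •

**Theorem 4.2** *DNF formulas with s terms over n variables can be learned from smallest counterexamples in expected time polynomial in n and s. The learner need not know s, and its output is always correct.*

**Proof.** Assume first that s is known. The learner simulates `INHERIT` in rounds. Round $i\ge0$ starts with the record E of the first i mistakes, and with the sketches of all blocks that contain one of them.

The learner submits the following hypothesis $h_E$. On a point of E, it returns the recorded label. On any other point x, it returns the prediction that `INHERIT` would make if its earlier mistakes were the members of E below x. In a block without a mistake, all credits are 0. Hence only the available sketches enter this prediction, and a circuit for $h_E$ can be built in polynomial time.

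By construction, $h_E$ is correct below the next mistake c of `INHERIT` and wrong on c. So the teacher returns c, or "YES" if there is no further mistake. The learner adds c to E. By correcting $h_E$ at c, it obtains a circuit that agrees with $f_*$ on $\{0,\dots,c\}$.

It remains to supply the missing sketches of the blocks $I=I_k(c)$. If I is initial, the sketch is 0. Otherwise $c\ge2^{k+1}$, so the Search Lemma is available for k inputs. The learner draws $H_I$. For each recorded false negative y, it lists the a with $\tilde v_I(y[a])\ne0$. As in the proof of Theorem 3.4, this yields the whole sketch.

The learner gives up when E reaches size m or a sketch exceeds $R(K+1)$ entries. Thus a run always takes polynomial time. It ends with "YES" if no block is bad.

If s is unknown, we perform independent runs with the bounds $\min(2^j,2^n)$, $j=0,1,\dots$, until we get "YES". Once the bound is large enough, each run fails with probability at most $2^{-n}$. The time limit grows by at most a constant factor per run, and it stops growing at $j=n$. The expected time is therefore polynomial. •

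Only $O(sn^2)$ counterexamples of a run concern the hypotheses $h_E$. The other ones, polynomially many, are spent on searches.

## 5 The Algorithms for Thresholds of Parities

In this section, labels are $\pm1$. For $a\in\{0,1\}^k$, let $\chi_a(x)=\pm1$ be the parity of those of the last k bits of x that a selects. For a positive integer W, we say that $f_*$ has *norm at most W* if there is a function $F=\sum_{a\in\{0,1\}^n}c_a\chi_a$ with

$$\sum_a|c_a|\le W\qquad\text{and}\qquad f_*(x)F(x)\ge1\ \text{ for all }x .$$

Every function has norm at most $2^n$, so we assume $W\le2^n$.

The absolute Fourier coefficients of the indicator of an affine subspace over $GF(2)$ sum to 1. Hence a union, or a majority vote, of s such subspaces has norm $O(s)$. The class therefore contains DNF and CNF formulas over parities, parity decision trees, and majorities of terms.

**Theorem 5.1** *Given n and W, functions of norm at most W can be predicted with $O(W^4n^2)$ mistakes, with probability at least $1-2^{-n}$, using memory and time per trial polynomial in n and W. They can be learned from smallest counterexamples in expected time polynomial in n and W.*

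**Proof.** We replace Winnow by the Perceptron rule. Let M be the least power of two with $M\ge16W^2$. A block I of level $k\ge1$ now carries weights $w_I$ on $\{0,1\}^k$. For initial blocks, all weights are $2^{-n}M^{-2}$ and we put $\tilde w_I=0$. For other blocks, $\tilde w_I$ is the sketch of $w_I$ with $K=M$ and $d=8nM$.

Every mistake is charged to one block. A block is *exhausted* once it has been charged with M mistakes. Trial x is handled by the largest block I containing x that is not exhausted. Such a block exists, since a single point is never exhausted. Let $(x_i,y_i)$ be the labeled mistakes charged to I so far, and put $\theta_I(a)=\sum_i y_i\chi_a(x_i)$. We predict the sign of

$$\sum_a\tilde w_I(a)\theta_I(a)\chi_a(x),$$

where we predict 1 if the sum is 0 or I has level 0. A mistake is charged to I. If I becomes exhausted, we put

$$g_I=(\theta_I/M)^2,\qquad w_{I^+}=w_I\,(1+g_I)(1-2/M).$$

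Otherwise $w_{I^+}=w_I$. For the analysis, we also apply this rule to the last block of a chain.

The tests are the constant 1 and all possible functions $g_I$. There are at most $2^{(n+2)M}$ of them per level. As in Lemma 3.1, with probability at least $1-2^{-n}$, every block with $|w_I|\le1$ has a sketch that is accurate for all tests. For initial blocks this is automatic, because $|w_I|\le M^{-2}$. We assume this event and make two observations.

1. *We always have $|w_I|\le1$.* Assume this for an exhausted block I. A mistake $(x,y)$ charged to I changes $\sum_a\tilde w_I(a)\theta_I(a)^2$ by
$$2y\sum_a\tilde w_I(a)\theta_I(a)\chi_a(x)+|\tilde w_I|\le|\tilde w_I|.$$
Hence $\langle\tilde w_I,g_I\rangle\le|\tilde w_I|/M$. Accuracy gives $\langle w_I,g_I\rangle\le(1+M^{-2})/M+M^{-2}\le2/M$. Therefore $|w_{I^+}|\le(1+2/M)(1-2/M)\le1$.

2. *A chain contains at most $D=2W^2(n+2\log M)$ exhausted blocks.* Let k be its level. Draw $a\in\{0,1\}^n$ with probability proportional to $|c_a|$, and let $a'$ be its suffix of length k. On any block of level k, $\chi_a$ equals $\chi_{a'}$ up to a constant sign. For an exhausted block I, we get
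$$M\le\sum_i y_iF(x_i)\le W\cdot E|\theta_I(a')|,$$
and thus $E\,g_I(a')\ge W^{-2}$. Now $\log(1+g)\ge g$ on $[0,1]$, and $\log(1-2/M)\ge-4/M\ge-W^{-2}/4$. So $E\log w_I(a')$ grows by at least $\frac34W^{-2}$ at each exhausted block of the chain and is unchanged at the others. It starts at $-(n+2\log M)$ and is never positive, by Observation 1.

The exhausted blocks are closed under passing to the parent. Mistakes are charged only to them and to the maximal blocks that are never exhausted. By Lemma 2.2, there are at most $M(4nD+1)=O(W^4n^2)$ mistakes.

The algorithm gives up if this bound, or the size bound for a sketch, is exceeded. All weights are then dyadic numbers of polynomial length, which fixes b, and they can be computed from the record. The sketch $\tilde w_I$ is prepared in the left neighbor of I, at the rate of one a per trial. Finally, a prediction uses $\tilde w_I$ only after a mistake has occurred in I. Hence the simulation of Theorem 4.2 applies, with one use of the Search Lemma per sketch. •

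## 6 Limits of Learning from Smallest Counterexamples

A *local generator* is a family of maps $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$, for powers of two $\lambda$, with two properties. Each output bit depends on a constant number $\ell$ of input bits, and polynomial-size circuits distinguish the output on a random seed from a random string only with negligible advantage. See [5] for this assumption.

Generators of this kind are used in [12, 6] for hardness results in the PAC model, with and without MQs. Those results do not cover our model, whose teacher may solve hard search problems. We therefore confine the hard part of the target to an initial segment of polynomial length.

**Theorem 6.1** *Suppose that a local generator exists. Then none of the following can be learned from smallest counterexamples in expected polynomial time, with any hypotheses that can be evaluated in polynomial time:*

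1. *nondeterministic finite automata, regular expressions, and depth-3 formulas;*
2. *DNF formulas, if $\{0,1\}^n$ is ordered first by Hamming weight and then lexicographically.*

**Proof.** Assume that a learner exists. Choose a constant r such that, for large $\lambda$ and targets of size at most $\lambda^5$, it submits a correct hypothesis within $\lambda^r$ steps with probability at least 1/2. Constants below may depend on r and $\ell$.

Cut the output of G into words $G_1,\dots,G_\lambda$ of length $\lambda$. For a seed $\sigma$, let $Y(i_1,\dots,i_r,j)$ be bit j of $G_{i_r}(\cdots G_{i_1}(\sigma)\cdots)$. By the hybrid argument of [15], this table of $\lambda^{r+1}$ bits is pseudorandom.

Each entry is computed from $\sigma$ by an $\ell$-ary tree of depth r. Its *trace* lists $i_1,\dots,i_r$, the bit position belonging to each node, and the name of the $\ell$-ary function at each inner node. A trace is a word in $[\lambda]^q$ for a constant q, and it does not depend on $\sigma$. Define $f_Y$ on $[\lambda]^q$ as the corresponding entry of Y on traces, and as 1 on all other words.

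A *box* is a set $A_1\times\dots\times A_q\subseteq[\lambda]^q$. A word is not a trace iff three of its fields contradict the wiring of G: an index $i_e$, the position of a node at the corresponding depth, and that node's function or the position of one of its children. These words form a union of $O(\lambda^3)$ boxes.

Next, fix functions for the inner nodes and bits for the leaves that make the root 1. There are $O(1)$ such choices. Each gives a box, in which the function fields are fixed and each leaf field ranges over the positions where $\sigma$ has the chosen bit. The traces in these boxes are exactly those of value 1. So $f_Y^{-1}(1)$ is a union of $O(\lambda^3)$ boxes.

For part 1, we write the fields in binary. A box then has an automaton, a regular expression and a CNF formula of size $O(\lambda\log\lambda)$. The union has size at most $\lambda^5$ for large $\lambda$. Let $\Delta$ be the set of all words in the domain of length at most $q\log\lambda$.

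For part 2, we write each field as a unit vector of length $\lambda$. A box becomes the term that negates the variables of all excluded values. We add q terms, each saying that one field is all zero. Let $\Delta$ be the set of vectors of weight at most q. Such a vector either has an all-zero field or encodes a word.

In both cases, $\Delta$ is an initial segment of polynomial size, and the target on $\Delta$ is computable from Y alone. Given any table Y, we run the learner for $\lambda^r$ steps and answer its EQs by searching $\Delta$. We accept as soon as a hypothesis has no counterexample in $\Delta$. A pseudorandom table is accepted with probability at least 1/2. An accepted table has a description of at most $\lambda^r$ bits, so a random table is accepted with probability at most $2^{\lambda^r+1-\lambda^{r+1}}$. This contradicts the pseudorandomness of Y. •

We finally consider DNF hypotheses. The proof combines the idea behind Angluin's approximate fingerprints [3] with list decoding, in the spirit of the $\Sigma_2^p$-hardness proofs of Umans [23]. It also uses a simulated multiparty protocol, as in [17].

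**Theorem 6.2** *If DNF formulas can be learned from smallest counterexamples in expected polynomial time with DNF hypotheses, then $\Sigma_2^p\subseteq RP^{NP}$, and the polynomial hierarchy collapses.*

**Proof.** Consider a sentence $\exists\alpha\forall\beta\,\psi(\alpha,\beta)$, where $\psi$ has size at most z and $\alpha\in\{0,1\}^z$. We construct a circuit f that has a DNF formula of polynomial size if the sentence is true, and needs at least $\frac12e^{z/2}$ terms otherwise.

This suffices. An NP oracle finds smallest counterexamples for f. We can therefore run the learner for polynomially many steps and accept if it gets "YES". The collapse then follows from the relativized Karp–Lipton theorem.

*Admissible sets.* Choose a prime q with $4z^2<q<8z^2$, and put $N=q^2$. We identify $u\in\{0,1\}^N$ with a subset of $GF(q)^2$. We say that u *names* $\alpha$ if it contains the graph of $p(\xi)=c+\sum_{i=1}^z\alpha_i\xi^i$ for some $c\in GF(q)$. We call u *large* if it misses fewer than q points, and *small* if $|u|\le zq$. A large set names every $\alpha$, because the q graphs for $\alpha$ are disjoint.

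The names of a small set can be listed in polynomial time by Sudan's method [22]. By counting coefficients, some nonzero polynomial $A(\xi,\eta)$ of degree at most $(q-1)/2$ in $\xi$ and at most 2z in $\eta$ vanishes on u. If u contains the graph of p, then $A(\xi,p(\xi))$ has q roots and degree less than q. So $\eta-p(\xi)$ is a factor of A, and the factors can be found in time polynomial in q.

We call u *admissible* if it is large, or if it is small and each of its names $\alpha$ has a $\beta$ with $\psi(\alpha,\beta)=0$. There is a polynomial-size circuit V such that u is admissible iff $V(u,\omega)=1$ for some witness $\omega$.

*The target.* Consider N parties, where party i has the input $(u_i,\omega_i)$. By [8], there is a polynomial-size protocol for computing $V(u,\omega_1\oplus\dots\oplus\omega_N)$ with the following properties. The output is correct for all coin tosses. For any set of fewer than $N/2$ parties, the joint distribution of their views depends only on their inputs and on the output.

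We write the protocol as a circuit of fan-in two. Each wire belongs to one party and is determined by that party's view, and a message is a copy of one wire to another. We introduce a variable $\rho_i$ for each party and a variable $y_e$ for each wire. A wire e of party i is read as carrying the value $y_e\oplus\rho_i$.

Let $\Phi(u,y,\rho)$ say that all gates and copies are correct, that the first input bit of party i is $u_i$, and that the output is 1. Each condition involves at most four variables, so $\Phi$ is a CNF formula of polynomial size. It can hold only if u is admissible. We put

$$f=\neg\Phi\ \vee\ [u\text{ is large}].$$

*True sentences.* Suppose that $\psi(\alpha,\beta)$ holds for all $\beta$. Then an admissible set names $\alpha$ iff it is large. Hence f is the disjunction of $\neg\Phi$ and the q terms saying that u contains one of the graphs for $\alpha$.

*False sentences.* Now all small sets are admissible. We draw a random point as follows. Each $u_i$ is independently 0 with probability $1/(2q)$. The $\omega_i$ are uniform, subject to summing to a fixed witness for u (to 0 if u is not admissible). The protocol is run with random coins, and $\rho$ is uniform. By Markov's inequality, u is large with probability at least 1/2.

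Let T be a term of a DNF formula for f that is satisfied with positive probability together with some large u. Let C be the set of parties i such that T contains the positive literal $u_i$, a literal in $\rho_i$, or a literal in a wire variable of party i.

Suppose that $|C|\le zq<N/2$. The set $u'=u\cap C$ is small, hence admissible. It satisfies all literals of T in the u-variables, and it agrees with u on C. The $\omega_i$ for $i\in C$ are jointly uniform. So the parties in C have identically distributed views under u and $u'$. Consequently, T covers a point with first component $u'$ that satisfies $\Phi$. But f is 0 at this point, a contradiction.

Thus $|C|>zq$. Choose one such literal for each $i\in C$. The positive literals $u_i$ hold independently with probability $1-1/(2q)$. Given u and all wire values, the other literals hold independently with probability 1/2, because of the masks $\rho_i$. So T holds with probability at most $(1-1/(2q))^{zq}\le e^{-z/2}$. At least $\frac12e^{z/2}$ such terms are needed to cover the outcomes with large u. •

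We have shown that smallest counterexamples make depth-2 formulas efficiently learnable and, if local generators exist, that depth 2 is the limit. We leave open whether `INHERIT` can be derandomized, and whether a real-time predictor can close the gap of order n between Theorem 3.4 and Lemma 3.5.
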